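\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\teq}{\triangleq}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathrm{Pr}}
\newcommand{\argmax}{\mathop{\mathrm{argmax}}\limits}

\begin{document}
\title{On the Distance Between the Rumor Source and Its Maximum Likelihood Estimate in an Irregular Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far the maximum likelihood estimate of a rumor source lies from the true source. Matsuta and Uyematsu determined the distribution of this distance for regular trees, in the limit of many infected nodes. We consider every tree whose degrees lie between $\delta\geq3$ and $\Delta$, and every number of infected nodes. With $L=1+\ln(\Delta/\delta)$, we prove that the distance is at least $d$ with probability at most $(CL/d)^d$, where $C$ is an absolute constant. Converse bounds show that the worst-case distance is of order exactly $L$, and they determine the radius needed at every confidence level up to a constant factor. For regular trees, we also prove that the source is within distance $3$ of the estimate with probability above $0.9676$, whatever the degree and the number of infected nodes.
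\end{abstract}

\section{Introduction}
A rumor that starts at one node of a network and passes from neighbor to neighbor leaves behind a connected set of infected nodes. The \textit{rumor source identification problem} of Shah and Zaman \cite{sz11} asks for the starting node when this set is observed without any infection times. On a regular tree, the maximum likelihood (ML) estimate is the rumor center, i.e., the centroid of the infected tree. Its limiting probability of being correct is only between $1/4$ and $1-\ln2$ \cite{sz16}.

An incorrect estimate is still useful if it is close to the source. For regular trees, Khim and Loh \cite{kl17} bounded the limiting tail of the distance. Matsuta and Uyematsu \cite{mu19} obtained its limiting distribution, in closed form for degree $3$ and as a series for other degrees, and found numerically that the distance rarely exceeds $3$. Related results are known for the size of confidence sets in regular trees \cite{ab24}, for the Jordan center in a discrete-time model on regular trees \cite{zy16}, and for the rumor center when the rumor starts at the root of a Galton--Watson tree \cite{sz16}. In all of these the network is homogeneous, at least in distribution. Without homogeneity the rumor center is no longer the ML estimate. It can be arbitrarily far from the source even when the network consists of just two regular trees joined by an edge \cite[Sec.~4]{kl17}. Khim and Loh therefore posed the treatment of more general trees as an open direction \cite[Sec.~6]{kl17}.

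In this paper, we show that the ML estimate stays near the source on \textit{every} tree with degrees between $\delta\geq3$ and $\Delta$, for every position of the source and every number of infected nodes. The worst-case distance is of order $1+\ln(\Delta/\delta)$, and no estimator that respects the symmetries of the tree has a smaller order. For regular trees, we turn the numerical finding of \cite{mu19} into a theorem for all degrees and all finite sizes.

\section{Rumor Source Identification Problem}
This section describes the model and recalls the result that we improve.

For integers $3\leq\delta\leq\Delta$, let $\bbT(\delta,\Delta)$ be the class of (necessarily infinite) trees in which every degree lies in $[\delta,\Delta]$, and put
\begin{align*}
 L\teq1+\ln(\Delta/\delta).
\end{align*}
The regular case is $\Delta=\delta$, where $L=1$. For a tree $\cG$ in this class, $d_\cG$ is the graph distance and $\cN(x)$ is the set of neighbors of a node $x$.

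We use the susceptible-infected model. The edges carry independent exponential spreading times with mean $1$. The source $v_1$ is infected at time $0$. The infection time of any other node is the sum of the spreading times on its path from $v_1$. Let $I_t$ be the infected subtree at time $t$, which is almost surely finite since the degrees are bounded. Let $G_n$ be the subtree formed by the first $n$ infected nodes. By the memoryless property, $(I_t)$ is a Markov chain whose transition rates do not depend on the source, and each infection uses a uniformly chosen edge leaving the infected subtree. We write $\Prb_v$ and $\E_v$ to indicate that the source is $v$.

An estimator $\varphi$ is a possibly randomized map from finite subtrees of the known tree $\cG$ to nodes. The ML estimate and its distance from the source are
\begin{align*}
 \hat V_n\teq\varphi_{\rm ML}(G_n),\qquad D_n\teq d_\cG(\hat V_n,v_1),
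\end{align*}
where $\varphi_{\rm ML}(G)$ is a uniformly chosen element of $\argmax_v\Prb_v\{G_n=G\}$. We call $\varphi$ \textit{equivariant} if $\varphi(\gamma G)$ and $\gamma\varphi(G)$ have the same distribution for every $G$ and every automorphism $\gamma$ of $\cG$. The ML estimator is equivariant. So are the rumor center and the Jordan center with uniform tie breaking.

\begin{thm}[{\cite[Theorem 2]{mu19}}]\label{thm:known}
On the regular tree of degree $3$, for $d\geq1$, the probability $\Pr\{D_n=d\}$ converges as $n\to\infty$ to
\begin{align*}
 \frac32(-2)^d\Bigg[\frac14+\sum_{l=1}^d(-1)^l\bigg(\frac{(\ln2)^l}{l!}-2+\sum_{j=0}^l\frac{(\ln2)^j}{j!}\bigg)\Bigg].
\end{align*}
\end{thm}

Together with $\Pr\{D_n=0\}\to1/4$ \cite{sz11}, this gives
\begin{align}
 \lim_{n\to\infty}\Pr\{D_n\leq3\}&=24\ln2+4(\ln2)^3-17\notag\\
 &=0.96763\ldots\label{eq:number}
\end{align}
for degree $3$. For other regular trees, \cite[Theorem 3]{mu19} approximates the limit of $\Pr\{D_n=d\}$ by partial sums of a series, with an explicit error bound.

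\section{Main Results}
We begin with regular trees, where the best constants can be found, and then state the bounds for general trees, which are the main contribution.

For $0<a\leq1$, let $A(a)\teq\int_1^2(z(2-z))^a\,dz$ and
\begin{align*}
 Q(a,1)\teq\frac1{A(a)}\int_1^2z^{a-1}(2-z)^a\,dz.
\end{align*}
For $d\geq2$, let
\begin{align*}
 Q(a,d)&\teq\frac{(1+a)^{d-1}}{A(a)(d-2)!}\\
 &\quad\times\int_1^2\!\!\int_1^z\frac{u^{a-1}(2-z)^a}{z}\Big(\ln\frac zu\Big)^{d-2}du\,dz.
\end{align*}

\begin{thm}\label{thm:regular}
On the regular tree of degree $\delta\geq3$, for $d\geq1$, the probability $\Pr\{D_n\geq d\}$ is nondecreasing in $n$ and converges to $Q(\frac1{\delta-2},d)$. This limit is nonincreasing in $\delta$. In particular, for all $n\geq1$ and $\delta\geq3$,
\begin{align*}
 \Pr\{D_n\leq3\}\geq24\ln2+4(\ln2)^3-17>0.9676.
\end{align*}
\end{thm}

Thus the distribution in Theorem \ref{thm:known} is the worst case over all regular trees and all sizes. For $d=1$, monotonicity in $n$ and $\delta$ is due to Dong, Zhang, and Tan \cite{dzt13}. The formula for the limit is a close relative of those of Moon \cite{moon02} and Durant and Wagner \cite{dw19} for the depth of the centroid in increasing trees.

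The next theorem removes the regularity assumption.

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that, for all $3\leq\delta\leq\Delta$, all $\cG\in\bbT(\delta,\Delta)$, all sources $v_1$, and all $n,d\geq1$,
\begin{align*}
 \Pr\{D_n\geq d\}\leq\Big(\frac{CL}{d}\Big)^d.
\end{align*}
\end{thm}

The following converse shows that the dependence on $L$ is necessary.

\begin{thm}\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. For all $3\leq\delta\leq\Delta$ and $d\geq1$, there are $\cG\in\bbT(\delta,\Delta)$ and a source $v_1$ such that every equivariant estimator $\varphi$ satisfies
\begin{align*}
 &\liminf_{n\to\infty}\Pr\{d_\cG(\varphi(G_n),v_1)\geq d\}\\
 &\qquad\geq\max\bigg\{1-\frac{Cd}{L},\ \Big(\frac{cL}{d+L}\Big)^{2d}\bigg\}.
\end{align*}
\end{thm}

These two theorems determine how large a ball around the estimate must be. Let $r_\varphi(\delta,\Delta,\epsilon)$ be the least integer $r$ such that $\Pr\{d_\cG(\varphi(G_n),v_1)\geq r\}\leq\epsilon$ for all $\cG\in\bbT(\delta,\Delta)$, $v_1$, and $n$.

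\begin{cor}\label{cor:radius}
Uniformly in $3\leq\delta\leq\Delta$ and $0<\epsilon\leq1/2$,
\begin{align*}
 r_{\varphi_{\rm ML}}(\delta,\Delta,\epsilon)=\Theta\bigg(L+\frac{\ln(1/\epsilon)}{\ln\big(2+L^{-1}\ln(1/\epsilon)\big)}\bigg).
\end{align*}
The lower bound holds for every equivariant estimator.
\end{cor}
\begin{IEEEproof}
Put $x=L^{-1}\ln(1/\epsilon)$ and $y=r/L$. By Theorem \ref{thm:upper}, the condition $y\ln(y/C)\geq x$ is sufficient for the ML estimator. By Theorem \ref{thm:lower}, the conditions $y\geq1/(2C)$ and $2y\ln((1+y)/c)\geq x$ are necessary. In both cases the threshold for $y$ is of order $1+x/\ln(2+x)$.
\end{IEEEproof}

For example, at a fixed confidence level the radius is $\Theta(\ln\Delta)$ for degrees in $[3,\Delta]$, and it is bounded independently of $\delta$ for degrees in $[\delta,2\delta]$. The ball around $\hat V_n$ is a confidence set whose size is bounded independently of $n$, which answers the question of \cite{kl17} for these classes of trees. For comparison, the bound of \cite[Corollary 2]{kl17} concerns regular trees with $n\to\infty$, and it is nontrivial only for radii above $2\delta^2$.

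The assumption $\delta\geq3$ cannot be dropped, since on the line the distance is of order $\sqrt n$. We have not optimized the constants in Theorems \ref{thm:upper} and \ref{thm:lower}. We make no claim about estimators that are not equivariant, or about the cost of computing the ML estimate.

\section{Proofs of Theorems}
For the upper bound we sum $\Pr\{\hat V_n=w\}$ over distant nodes $w$, as was done in \cite{bdl17,kl17}. Those papers rely on P\'olya urns and a product formula for the likelihood, neither of which is available on a general tree. The following lemma replaces the likelihood by an arbitrary test. It also replaces the random observation time by a deterministic one.

\begin{lem}\label{lem:test}
Let $v,w$ be nodes and let $Z$ be a real function of finite subtrees such that
\begin{align*}
 \limsup_{t\to\infty}\Prb_v\{Z(I_t)\leq0\}&\leq\alpha,\\
 \limsup_{t\to\infty}\Prb_w\{Z(I_t)>0\}&\leq\alpha.
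\end{align*}
Then $\Prb_v\{\hat V_n=w\}\leq2\alpha$ for every $n$.
\end{lem}
\begin{IEEEproof}
Let $T_n$ be the time of the $n$th infection, and let $U$ be independent and uniform on $[0,\ell]$. By the strong Markov property, the function $\chi(G)=\Pr\{Z(I_{T_n+U})\leq0\mid G_n=G\}$ does not depend on the source. The ML estimator can output $w$ only if $w$ is at least as likely as $v$. Hence
\begin{align*}
 \Prb_v\{\hat V_n=w\}&\leq\sum_G\min_{u\in\{v,w\}}\Prb_u\{G_n=G\}\\
 &\leq\E_v[\chi(G_n)]+\E_w[1-\chi(G_n)].
\end{align*}
Comparing the intervals $[T_n,T_n+\ell]$ and $[0,\ell]$, we bound the first term by
\begin{align*}
 \frac1\ell\int_0^\ell\Prb_v\{Z(I_t)\leq0\}\,dt+\E_v[\min\{1,T_n/\ell\}].
\end{align*}
Its upper limit as $\ell\to\infty$ is at most $\alpha$. The second term is handled in the same way.
\end{IEEEproof}

Section \ref{sec:age} provides the material for the test $Z$, and Section \ref{sec:hub} provides the tool for the converse. The theorems are proved afterwards.

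\subsection{Estimating the Age of a Node}\label{sec:age}
The \textit{age} of a node is the time since its infection. We show that wherever the tree offers many paths, it also allows ages to be estimated precisely. The tool is the classical bound on likelihood ratio tests by the Hellinger affinity (cf.\ \cite{lecam73}). Put
\begin{align*}
 m\teq\delta-2,\qquad\kappa\teq1/128.
\end{align*}

For adjacent nodes $x,y$, let $\cT_{xy}$ be the component of $y$ after the edge $\{x,y\}$ is deleted. Suppose that the source is outside $\cT_{xy}$. Let $f_{xy}(G;s)$ be the probability that the infected part of $\cT_{xy}$ is $G$ when $x$ has age $s\geq0$. Then $f_{xy}(\emptyset;s)=e^{-s}$, and for a finite subtree $G\ni y$,
\begin{align*}
 f_{xy}(G;s)=\int_0^se^{-(s-r)}\!\!\prod_{z\in\cN(y)\setminus\{x\}}\!\!f_{yz}(G\cap\cT_{yz};r)\,dr.
\end{align*}
Extend these functions by zero to $s<0$. Products and convolutions of log-concave functions are log-concave \cite{prekopa73}. So, by induction on the size of $G$, $f_{xy}(G;\cdot)$ is log-concave. It is also continuous on $[0,\infty)$ and tends to $0$ at infinity.

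For $h>0$, define the affinity
\begin{align*}
 \rho_{xy}(h)\teq\sup_{s\geq0}\sum_G\sqrt{f_{xy}(G;s)f_{xy}(G;s+h)}.
\end{align*}
By the Cauchy--Schwarz inequality, the affinity of two distributions does not decrease when we pass to a function of the observation. Choose a subtree of $\cT_{xy}$, rooted at $y$, in which every node has exactly $m+1$ children. Its number of infected nodes is a birth process with rate $1+mk$ in state $k$. At age $s$ it has the negative binomial distribution $\binom{1/m+k-1}{k}p^{1/m}(1-p)^k$, where $p=e^{-ms}$. With $p'=e^{-m(s+h)}$, the affinity of the two distributions is
\begin{align*}
 \bigg(\frac{\sqrt{pp'}}{1-\sqrt{(1-p)(1-p')}}\bigg)^{1/m}&\leq\bigg(\frac{2\sqrt{pp'}}{p+p'}\bigg)^{1/m}\\
 &=\cosh(mh/2)^{-1/m}.
\end{align*}
Since $\ln\cosh(u/2)\geq\min\{u,u^2\}/9$ for $u\geq0$, the inequality
\begin{align}
 \rho_{xy}(h)\leq\exp(-\kappa\min\{h,\lambda h^2\}),\quad\forall h>0,\label{eq:lambda}
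\end{align}
holds with $\lambda=m$. Let $\lambda_{xy}$ be the largest $\lambda\in[m,\Delta]$ for which it holds.

For $F\subseteq\cN(x)$ with $|F|\geq m$, let $\mu_{x,F}$ be the unique positive solution of
\begin{align}
 \mu=\sum_{y\in F}\min\{1,\lambda_{xy}/\mu\}.\label{eq:mu}
\end{align}
The right-hand side is nonincreasing in $\mu$ and equals $|F|$ at $\mu=m$. Thus $m\leq\mu_{x,F}\leq\Delta$. Adding one node to $F$ raises the right-hand side by at most $1$, so
\begin{align}
 \mu_{x,F\cup\{y\}}\leq\mu_{x,F}+1\leq2\mu_{x,F}.\label{eq:addone}
\end{align}
Given the infected parts $G^{(y)}$ of the trees $\cT_{xy}$, $y\in F$, let $\hat s_{x,F}$ be the smallest maximizer over $s\geq0$ of $\prod_{y\in F}f_{xy}(G^{(y)};s)$. The next lemma says that its error is at most of order $1/\mu_{x,F}$.

\begin{lem}\label{lem:age}
Write $\hat s=\hat s_{x,F}$ and $\mu=\mu_{x,F}$. If $x$ has age $s$ and the source is outside the trees $\cT_{xy}$, $y\in F$, then for $h\geq0$ and either sign,
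\begin{align}
 \Pr\{\pm(\hat s-s)\geq h\}\leq2e^{-\kappa\mu h}.\label{eq:agetail}
\end{align}
Moreover, $\E[e^{\theta(\hat s-s)}]\leq3$ whenever $|\theta|\leq\kappa\mu/2$.
\end{lem}
\begin{IEEEproof}
The bound \eqref{eq:agetail} is trivial if $h<1/\mu$ or $s\pm h<0$. Otherwise, on the event in question, log-concavity implies that the likelihood at $s\pm h$ is at least the likelihood at $s$. Hence the probability is at most
\begin{align*}
 \prod_{y\in F}\rho_{xy}(h)\leq\exp\Big(-\kappa h\sum_{y\in F}\min\{1,\lambda_{xy}h\}\Big)\leq e^{-\kappa\mu h},
\end{align*}
by \eqref{eq:lambda} and \eqref{eq:mu}. Integrating \eqref{eq:agetail} bounds the exponential moment by $1+2|\theta|/(\kappa\mu-|\theta|)\leq3$.
\end{IEEEproof}

Let $\mu_{xy}\teq\mu_{y,\cN(y)\setminus\{x\}}$. The next lemma relates this precision to the branching of the tree.

\begin{lem}\label{lem:flow}
For all adjacent $x,y$,
\begin{align*}
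 \sum_{z\in\cN(y)\setminus\{x\}}\frac{\mu_{yz}}{\max\{\mu_{xy},\mu_{yz}\}}\leq2^{12}\mu_{xy}.
\end{align*}
\end{lem}
\begin{IEEEproof}
Each summand equals $\min\{1,\mu_{yz}/\mu_{xy}\}$. In view of \eqref{eq:mu}, it therefore suffices to show that $\lambda_{xy}\geq2^{-12}\mu_{xy}$ for all adjacent $x,y$. Write $\mu=\mu_{xy}$. We may assume $\mu>2^{12}$, since $\lambda_{xy}\geq1$. We have to verify \eqref{eq:lambda} with $\lambda=2^{-12}\mu$. Only $h\leq1$ needs attention, because for $h>1$ the inequality is the same as for $\lambda=m$.

Fix $s\geq0$ and put $h_0=(\ln4)/(\kappa\mu)$. Consider the event that $y$ is infected and $\hat s_{y,\cN(y)\setminus\{x\}}>s-h_0$. Let $\pi(r)$ be its probability when $y$ has age $r$. By Lemma \ref{lem:age}, $\pi(r)\geq1/2$ for $r\geq s$, and $\pi(r)\leq2e^{-\kappa\mu(s-h_0-r)}$ for $r\leq s-h_0$. Let $p$ and $p'$ be the probabilities of the event when $x$ has age $s$ and $s+h$, respectively. Then
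\begin{align*}
 p&=\int_0^se^{-(s-r)}\pi(r)\,dr\leq h_0+\frac2{\kappa\mu}\leq\frac4{\kappa\mu}\leq\frac14,\\
 p'&\geq e^{-h}p+(1-e^{-h})/2\geq p+h/8.
\end{align*}
One minus the affinity of the two Bernoulli distributions is thus at least
\begin{align*}
 \frac12\big(\sqrt{p+h/8}-\sqrt p\big)^2&\geq\frac{h^2}{512p+64h}\\
 &\geq\kappa\min\{h,2^{-12}\mu h^2\}.
\end{align*}
This bound does not depend on $s$, and \eqref{eq:lambda} follows.
\end{IEEEproof}

\subsection{Imitation of the Source at a Hub}\label{sec:hub}
The converse uses the following trees. Fix $d\geq1$ and integers $k_0\geq0$ and $k_1,\dots,k_d\geq1$. Every node has a \textit{level} in $\{0,\dots,d\}$. An edge of \textit{type} $i\geq1$ joins levels $i-1$ and $i$, and an edge of type $0$ joins two nodes of level $0$. A node of level $i<d$ has $k_i$ edges of type $i$ and $k_{i+1}$ edges of type $i+1$. A node of level $d$, called a \textit{hub}, has $\Delta$ edges, all of type $d$. These rules determine a tree $\cG$. Every level-preserving isomorphism between finite subtrees extends, one neighborhood at a time, to an automorphism of $\cG$. The source has level $0$.

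Let $H$ be the first infected hub and let $S$ be the infected tree at that moment. Then $H$ is a leaf of $S$. The set $S^\circ=S\setminus\{H\}$ lies in one of the $\Delta$ \textit{branches} at $H$, i.e., the components of $\cG$ after $H$ is deleted. Since $d_\cG(v_1,H)\geq d$, an estimate at distance less than $d$ from the source must lie in this branch. We show that other branches can imitate it.

Fix a value of $S$, root it at $H$, and introduce the following notation.
\begin{itemize}
\item $M$ is the number of edges of $S$, and $\partial$ is the set of nodes outside $S$ that are adjacent to $S^\circ$.
\item An \textit{embedding} is a level-preserving isomorphism from $S$ onto a subtree of $\cG$ that fixes $H$. $N$ is the number of embeddings that send $S^\circ$ into a given branch.
\item $\Gamma=\prod_{x\in S^\circ}c_x!$, where $c_x$ is the number of children of $x$ in $S$.
\item For edge times $\tau\in(0,1)^M$ on $S$, $t(x)$ is their sum along the path from $H$ to $x$. For $\zeta\in(0,\infty)^\partial$, $\cA(\zeta)$ is the set of $\tau$ with the following property: if $y\in\partial$ is adjacent to $x\in S^\circ$, and $x'$ is $x$ or a child of $x$ in $S$, then $t(x')<\zeta_y$.
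\end{itemize}
With $\mathrm{vol}$ denoting Lebesgue measure, put
\begin{align*}
 \Omega(\zeta)\teq e^{-M}\,\frac N\Gamma\,\mathrm{vol}\,\cA(\zeta).
\end{align*}

\begin{lem}\label{lem:hub}
Let $\Omega_0>0$ and $g=\Pr\{\Omega(\zeta)\geq\Omega_0\mid S\}$, where the $\zeta_y$ are independent exponential variables with mean $1$. For every equivariant $\varphi$,
\begin{align*}
 &\limsup_{n\to\infty}\Pr\{d_\cG(\varphi(G_n),v_1)<d\mid S\}\\
 &\qquad\leq1-g+g\,\E\Big[\frac1{1+X}\Big],
\end{align*}
where $X$ is binomial with parameters $\Delta-1$ and $\Omega_0g$.
\end{lem}
\begin{IEEEproof}
Restart time at the infection of $H$. Extend each embedding $\iota$ to an automorphism in a fixed way. By equivariance, the probability of finding the correct branch is unchanged if the chain starts from $\iota(S)$, where $\iota$ is a uniformly chosen embedding into a uniformly chosen branch. Call this the \textit{true} branch. In it, the infection times $\zeta$ of the nodes of $\iota(\partial)$ are independent exponential variables. We \textit{mark} the true branch if $\Omega(\zeta)\geq\Omega_0$, which has probability $g$.

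Now consider any other branch, which starts empty. For an embedding $\iota$ into it, let $\tau$ be the spreading times on $\iota(S)$ and let $\zeta$ be the infection times of $\iota(\partial)$. Let $\cE_\iota$ be the event $\tau\in\cA(\zeta)$. On this event the joint density of $(\tau,\zeta)$ is at least $e^{-M}\prod_ye^{-\zeta_y}$. Also, on $\cE_\iota$, the children of each $x\in S^\circ$ are mapped onto the $c_x$ earliest infected children of $\iota(x)$. Hence at most $\Gamma$ of the events $\cE_\iota$ occur together.

Using extra randomness, select at most one embedding, in such a way that each $\iota$ for which $\cE_\iota$ occurs is selected with probability exactly $1/\Gamma$. On the event that $\iota$ is selected, the density of $\zeta$ is at least $N^{-1}\Omega(\zeta)\prod_ye^{-\zeta_y}$. We can therefore accept the selection, with a probability depending only on $(\iota,\zeta)$, so that on acceptance the density becomes exactly
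\begin{align*}
 N^{-1}\Omega_0\,\mathbf 1\{\Omega(\zeta)\geq\Omega_0\}\prod_{y\in\partial}e^{-\zeta_y}.
\end{align*}
Mark the branch on acceptance. This has probability $\Omega_0g$, which in particular is at most $1$, and it is done independently in each branch.

Given that a branch is marked, $(\iota,\zeta)$ has the same distribution whether or not the branch is the true one. In both cases the spreading times beyond $\iota(\partial)$ remain independent exponential variables, and all of $\iota(S)$ is infected by time $M$. Thus the trajectory of a marked branch on $[M,\infty)$ has the same distribution in both cases. Let $\cM$ be a set of branches. The probability that $\cM$ is the marked set and that a given $i\in\cM$ is true equals
\begin{align*}
 \Delta^{-1}g(\Omega_0g)^{|\cM|-1}(1-\Omega_0g)^{\Delta-|\cM|},
\end{align*}
which does not depend on $i$. So, given that the true branch is marked, given $\cM$, and given all trajectories on $[M,\infty)$, the true branch is uniform on $\cM$. Any rule based on these trajectories therefore finds it with probability at most $1-g+g\,\E[1/(1+X)]$.

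Finally, these trajectories determine $G_n$ if fewer than $n$ nodes are infected at time $M$. The probability of this tends to $1$ as $n\to\infty$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:regular}}
Fix a node $y$ at distance $d$ from the source, and let $x$ be its neighbor toward the source. Let $N_n$ be the number of nodes of $G_n$ in $\cT_{xy}$, and put $X_n=2N_n-n$. On a regular tree, an infected node is selected with probability $1$, $1/2$, or $0$ according as its largest infected branch has fewer than, exactly, or more than $n/2$ nodes \cite[Lemma 1]{mu19}. Hence
\begin{align}
 \Pr\{\hat V_n\in\cT_{xy}\}=\Pr\{X_n>0\}+\tfrac12\Pr\{X_n=0\}.\label{eq:side}
\end{align}
The sequence $X_n$ starts at $-1$ and has steps $\pm1$. Once $y$ is infected, a side of the edge $\{x,y\}$ with $k$ infected nodes has $(\delta-2)k+1$ outgoing edges. So the future of $X_n$ after its first visit to $0$ is symmetric under a change of sign. By reflection, \eqref{eq:side} equals $\frac12\Pr\{X_k=0\text{ for some }k\leq n\}$, which is nondecreasing in $n$. Summing over the $\delta(\delta-1)^{d-1}$ choices of $y$ proves monotonicity in $n$.

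Put $a=1/(\delta-2)$. By \cite[Lemma 3]{kl17}, $N_n/n$ converges in distribution to a product $B_1\cdots B_d$ of independent variables. Here $B_1$ is $\mathrm{Beta}(a,1+a)$ and the others are $\mathrm{Beta}(a,1)$. Therefore $\Pr\{D_n\geq d\}$ tends to
\begin{align*}
 \delta\Big(\frac{1+a}a\Big)^{d-1}\Pr\{2B_1\cdots B_d>1\}.
\end{align*}
Since $\delta=(1+2a)/a$, the density of $z=2B_1$ is $z^{a-1}(2-z)^a/(\delta A(a))$. For $d\geq2$, the density of $t=-\ln(B_2\cdots B_d)$ is $a^{d-1}t^{d-2}e^{-at}/(d-2)!$. The substitution $u=ze^{-t}$ shows that the limit is $Q(a,d)$.

Appendix \ref{app:mono} shows that $Q(a,d)$ is nondecreasing in $a\in(0,1]$. The last assertion of the theorem now follows from \eqref{eq:number}. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:upper}}
Let $v$ be the source, let $d\geq3$, and let $v=u_0,u_1,\dots,u_d=w$ be a path. Ages decrease along this path if $v$ is the source and increase if $w$ is. We test for this trend.

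Let $F_i$ be the set of neighbors of $u_i$ off the path, so that $|F_i|\geq m$. Put $\nu_i=\mu_{u_i,F_i}$ and
\begin{align*}
 W_k=\min\Big\{\sum_{i<k}\nu_i,\ \sum_{i\geq k}\nu_i\Big\},\quad0\leq k\leq d+1.
\end{align*}
Then $W_0=W_{d+1}=0$ and $|W_{i+1}-W_i|\leq\nu_i$. On subtrees that contain the path, define
\begin{align*}
 Z=\frac\kappa2\sum_{i=0}^d(W_{i+1}-W_i)\,\hat s_{u_i,F_i},
\end{align*}
and let $Z=0$ on the other subtrees.

Let $\tau_k$ be the spreading time of $\{u_{k-1},u_k\}$. Condition on $\tau_1,\dots,\tau_d$, and suppose that their sum is at most $t$. The probability of this tends to $1$ as $t\to\infty$. The true ages $s_i$ at time $t$ satisfy
\begin{align*}
 \sum_{i=0}^d(W_{i+1}-W_i)s_i=\sum_{k=1}^dW_k(s_{k-1}-s_k)=\pm\sum_{k=1}^dW_k\tau_k,
\end{align*}
with the sign $+$ under $\Prb_v$ and $-$ under $\Prb_w$. The $d+1$ age estimates use disjoint sets of edges and are conditionally independent. By Lemma \ref{lem:age}, the conditional expectation of $e^{\mp Z(I_t)}$ is at most $3^{d+1}\exp(-\frac\kappa2\sum_kW_k\tau_k)$. We average over the $\tau_k$ and apply Markov's inequality and Lemma \ref{lem:test} to get
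\begin{align}
 \Prb_v\{\hat V_n=w\}\leq2\cdot3^{d+1}\prod_{k=1}^d\frac{256}{W_k}.\label{eq:pair}
\end{align}

It remains to sum over $w$. For $1\leq i<d$, let
\begin{align*}
 \omega_i=\max\{\mu_{u_{i-1}u_i},\mu_{u_iu_{i+1}}\}\in[m,\Delta].
\end{align*}
Insert the factor $\mu_{u_{d-1}u_d}/m\geq1$ and sum over $u_d,u_{d-1},\dots,u_2$ in turn by Lemma \ref{lem:flow}. This gives
\begin{align}
 \sum_{w:\,d_\cG(v,w)=d}\ \prod_{i=1}^{d-1}\frac1{\omega_i}\leq\frac{2^{12d}}m\sum_{u_1\in\cN(v)}\mu_{vu_1}\leq\frac{2^{12d}\Delta^2}m.\label{eq:paths}
\end{align}

To compare \eqref{eq:pair} with \eqref{eq:paths}, let $J=1+\lfloor\log_2(\Delta/m)\rfloor$. For any $x_1,\dots,x_l\in[m,\Delta]$ we have
\begin{align}
 \prod_{i=1}^l\frac{x_i}{x_1+\dots+x_i}\leq\frac{(2J)^l}{l!}.\label{eq:dyadic}
\end{align}
Indeed, sort the terms into the $J$ classes $[2^jm,2^{j+1}m)$, and let $l_j$ be the class sizes. The $q$th term of a class contributes a factor of at most $2/q$. So the product is at most $2^l/\prod_jl_j!$, and $l!/\prod_jl_j!\leq J^l$.

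By \eqref{eq:addone}, $\omega_i\leq2(\nu_i+\nu_{i+1})$. There is an $r\in\{0,\dots,d\}$ such that the minimum defining $W_k$ is attained by the first sum for $k\leq r$ and by the second for $k>r$. Hence
\begin{align*}
 4W_k&\geq\omega_1+\dots+\omega_{k-2}\quad(3\leq k\leq r),\\
 4W_k&\geq\omega_k+\dots+\omega_{d-1}\quad(r<k\leq d-1).
\end{align*}
Let $d_1$ and $d_2$ be the numbers of indices $k$ in these two ranges, so that $d-3\leq d_1+d_2\leq d-1$. Apply \eqref{eq:dyadic} to $\omega_1,\dots,\omega_{d_1}$ and to $\omega_{d-1},\dots,\omega_{d-d_2}$. At most two of the $\omega_i$ are left over, and each is at most $\Delta$. The number of $W_k$ left over is larger by one, and each is at least $m$. Thus
\begin{align*}
 \frac{\prod_{i=1}^{d-1}\omega_i}{\prod_{k=1}^dW_k}\leq\frac{\Delta^2}{m^3}\,\frac{(8J)^d}{d_1!\,d_2!}\leq\frac{\Delta^2}{m^3}\,\frac{d^3(16J)^d}{d!}.
\end{align*}
Together with \eqref{eq:pair} and \eqref{eq:paths}, this yields
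\begin{align*}
 \Pr\{D_n=d\}\leq(\Delta/m)^4(C_1J/d)^d
\end{align*}
for an absolute constant $C_1$.

We have $\Delta/m\leq3\Delta/\delta\leq e^{2L}$ and $J\leq4L$. So there is an absolute $C_2\geq2$ such that $\Pr\{D_n=d\}\leq(C_2L/d)^d$ for $d\geq\max\{3,L\}$. For $d\geq2C_2L$ it follows that
\begin{align*}
 \Pr\{D_n\geq d\}\leq\sum_{l\geq d}(C_2L/d)^l\leq(2C_2L/d)^d.
\end{align*}
For smaller $d$ the last expression exceeds $1$. Theorem \ref{thm:upper} thus holds with $C=2C_2$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:lower}}
For each of the two terms in the maximum we give a tree of the form in Section \ref{sec:hub}. The theorem follows by taking the tree that belongs to the larger term. In both cases, Lemma \ref{lem:hub} is averaged over $S$ by Fatou's lemma.

\subsubsection{The bound $(cL/(d+L))^{2d}$}
Let $J'=1+\lfloor\log_2(\Delta/\delta)\rfloor\geq L/2$ and $R=\lceil(d+1)/J'\rceil$, so that $R\leq2(d+L)/L$. For $0\leq i\leq d$, put $x_i=2^{\lfloor i/R\rfloor}\delta\leq\Delta$. Let $k_i$ be $2^{\lfloor i/R\rfloor}\lfloor\delta/2\rfloor$ for even $i$ and $2^{\lfloor i/R\rfloor}\lceil\delta/2\rceil$ for odd $i$. A node of level $i-1$ has degree in $[\delta,x_i]$, so $\cG\in\bbT(\delta,\Delta)$. Moreover,
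\begin{align*}
 k_i\geq\frac{x_i}3,\qquad\sum_{l\leq i}x_l\leq2Rx_i,\qquad\sum_{l\geq i}\frac1{x_l}\leq\frac{2R}{x_i}.
\end{align*}
With probability at least $\prod_{i=1}^dk_i/(2Rx_i)\geq(6R)^{-d}$, each of the first $d$ transmissions reaches a new level. Then $S$ is a path $u_0,\dots,u_d=H$ with $u_i$ of level $i$. For this $S$ we have $M=d$, $\Gamma=1$, and $N=k_1\cdots k_{d-1}$.

With probability at least $e^{-d}$, we have $\zeta_y>1/x_i$ for every $1\leq i\leq d$ and every $y\in\partial$ adjacent to $u_{i-1}$. In that case $\cA(\zeta)$ contains every $\tau$ whose edge of type $l$ has time less than $1/(4Rx_l)$ for all $l$. Indeed, $u_{i-1}$ and its child, if any, are then reached before time $1/(2x_{i-1})\leq1/x_i$. Since $x_d\leq2^d\delta$, we obtain
\begin{align*}
 \Omega(\zeta)\geq(12eR)^{-d}/x_d\geq(24eR)^{-d}/\delta.
\end{align*}
Take the last expression as $\Omega_0$. Then $g\geq e^{-d}$, and
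\begin{align*}
 \Pr\{X\geq1\}\geq\tfrac12\min\{1,(\Delta-1)\Omega_0g\}\geq\tfrac13(24e^2R)^{-d}.
\end{align*}
By Lemma \ref{lem:hub}, the lower limit in the theorem is at least
\begin{align*}
 (6R)^{-d}\,\frac g2\Pr\{X\geq1\}\geq\frac16(144e^3R^2)^{-d}\geq\Big(\frac{cL}{d+L}\Big)^{2d}.
\end{align*}

\subsubsection{The bound $1-Cd/L$}
We may assume $10d\leq L-1$, because otherwise the bound is trivial for $C\geq11$. Let $\mathrm{ord}(j)$ be the exponent of the largest power of $2$ dividing $j$. Put $k_0=0$, $k_1=\delta$, and
\begin{align*}
 k_{j+1}=\beta_jk_j,\quad\beta_j=128\cdot64^{\mathrm{ord}(j)}\quad(1\leq j\leq d),
\end{align*}
where $k_{d+1}$ is only an auxiliary number. Since $\sum_{j\leq d}\mathrm{ord}(j)\leq d$,
\begin{align}
 \ln(k_{d+1}/\delta)=\sum_{j=1}^d\ln\beta_j\leq10d.\label{eq:beta}
\end{align}
Thus $k_{d+1}\leq\Delta$ and $\cG\in\bbT(\delta,\Delta)$.

We now have to imitate a typical $S$, which need not be a path. We divide it into small pieces. Let $z_j$ be the first infected node of level $j$. \textit{Phase} $j$, for $0\leq j<d$, consists of the infections after that of $z_j$, up to and including that of $z_{j+1}$. Call $i\in\{0,\dots,d\}$ a \textit{cut} if no edge of type at most $i$ transmits the rumor in phases $i,\dots,d-1$. Let $0=j_0<j_1<\dots<j_r=d$ be the cuts. \textit{Block} $b$, for $1\leq b\leq r$, consists of the edges that transmit in phases $j_{b-1},\dots,j_b-1$, together with their endpoints. Let $M_b$ be its number of edges. Their types lie in $(j_{b-1},j_b]$.

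If $i$ is a cut, every node of $S$ infected after $z_i$ receives the rumor through $z_i$. So the blocks are subtrees, joined in a chain at the nodes $z_{j_b}$. In particular, the path from $H$ to a node of block $b$ uses only edges of blocks $b,\dots,r$. Let $M(j)$ be the number of edges of the block that contains phase $j$. The occasional large ratios $\beta_j$ make long blocks unlikely, and Appendix \ref{app:blocks} proves
\begin{align}
 \E[M(j)^2]\leq81\quad(0\leq j<d).\label{eq:blocks}
\end{align}

Put $K_b=k_{j_b+1}$ for $0\leq b\leq r$. We bound the three quantities $N$, $\Gamma$, and $\mathrm{vol}\,\cA(\zeta)$.

First, build an embedding outward from $H$. If a node of $S^\circ$ has $l$ child edges of type $i$, they are placed among $k'\geq k_i-1\geq k_i/2$ available edges. This can be done in $k'!/(k'-l)!\geq(k'/e)^l\geq(k_i/6)^l$ ways. The edge at $H$ is prescribed. Hence
\begin{align}
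 N\geq\frac1{k_d}\prod_b(K_{b-1}/6)^{M_b}.\label{eq:N}
\end{align}

Second, the child edges of a node lie in at most two blocks. Since $\ln((l+l')!)\leq l^2+l'^2$, we have
\begin{align}
 \ln\Gamma\leq\sum_bM_b^2.\label{eq:Gamma}
\end{align}

Third, let $\zeta^{(b)}$ be the minimum of $\zeta_y$ over the $y\in\partial$ adjacent to block $b$. There are at most $4M_bK_b$ such $y$. Put
\begin{align*}
 \theta_b=\min\Big\{1,\ \frac1{M_b}\min_{b'\leq b}2^{b'-b-1}\zeta^{(b')}\Big\}.
\end{align*}
Suppose that, for each $b$, all edges of block $b$ have times less than $\theta_b$. Then every node $x'$ of block $b'$ satisfies $t(x')<\sum_{b\geq b'}M_b\theta_b\leq\zeta^{(b')}$. A node and any one of its children share a block, so $\tau\in\cA(\zeta)$. Therefore
\begin{align}
 \mathrm{vol}\,\cA(\zeta)\geq\prod_b\theta_b^{M_b}.\label{eq:vol}
\end{align}
Let $\tilde M_b=\sum_{b'\leq b}2^{b'-b}M_{b'}$ and $\Lambda_b=8M_b\tilde M_bK_b$. Since $K_{b'}\leq4^{b'-b}K_b$ for $b'\leq b$, a union bound gives $\Pr\{\theta_b<u\mid S\}\leq\Lambda_bu$ for $0<u\leq1$. So $\eta_b=\max\{0,-\ln(\Lambda_b\theta_b)\}$ satisfies $\E[\eta_b\mid S]\leq1$.

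By \eqref{eq:N}--\eqref{eq:vol}, $-\ln(\delta\,\Omega(\zeta))$ is at most the nonnegative variable
\begin{align*}
 \Xi&=\ln\frac{k_d}\delta+\sum_bM_b\ln\frac{K_b}{K_{b-1}}\\
 &\quad+\sum_bM_b\big(1+M_b+\ln(48M_b\tilde M_b)+\eta_b\big).
\end{align*}
The first sum equals $\sum_{j=0}^{d-1}M(j)\ln\beta_{j+1}$. For the second sum we use $\ln x\leq x$ and
\begin{align*}
 \sum_bM_b\tilde M_b\leq2\sum_bM_b^2\leq2\sum_{j=0}^{d-1}M(j)^2.
\end{align*}
Then \eqref{eq:beta} and \eqref{eq:blocks} give $\E[\Xi]\leq C_3d$ for an absolute constant $C_3$.

Apply Lemma \ref{lem:hub} with $\Omega_0=(\delta\Delta)^{-1/2}$. By Markov's inequality,
\begin{align*}
 \E[1-g]\leq\Pr\{\Xi>(L-1)/2\}\leq\frac{2C_3d}{L-1}.
\end{align*}
A binomial variable $X$ with parameters $\Delta-1$ and $p>0$ satisfies $\E[1/(1+X)]\leq1/(\Delta p)$. So the other term in the lemma is at most $\sqrt{\delta/\Delta}=e^{-(L-1)/2}\leq2/(L-1)$. As $L\geq11$, the two terms add up to at most $Cd/L$. \hfill\IEEEQED

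\appendices
\section{}\label{app:mono}
We show that $\partial_a\ln Q(a,d)\geq0$ for $0<a\leq1$.

For $d=1$, $Q(a,1)$ is the mean of $1/z$ under the density $(z(2-z))^a/A(a)$ on $(1,2)$. Its derivative in $a$ is the covariance of $1/z$ and $\ln(z(2-z))$. Both functions are decreasing, so the covariance is nonnegative.

Let $d\geq2$, and let $(U,Z)$ have density proportional to the integrand of $Q(a,d)$. We have $A(a)=4^a\mathrm B(1+a,1+a)$, where $\mathrm B$ is the beta function. The duplication formula and the concavity of the digamma function $\psi$ give
\begin{align*}
 -\partial_a\ln A(a)=\psi(a+\tfrac32)-\psi(a+1)\geq\frac1{2(1+a)}.
\end{align*}
Consequently,
\begin{align*}
 \partial_a\ln Q(a,d)\geq\frac{d-1/2}{1+a}+\E[\ln U]+\E[\ln(2-Z)].
\end{align*}
Substitute $u=1+(z-1)s$. The density of $Z$ is then proportional to $(2-z)^a(z-1)^{d-1}$ times
\begin{align*}
 \frac1z\int_0^1(1+(z-1)s)^{a-1}\bigg(\int_s^1\frac{dr}{1+(z-1)r}\bigg)^{d-2}ds.
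\end{align*}
This factor decreases in $z$. So $2-Z$ stochastically dominates a $\mathrm{Beta}(1+a,d)$ variable, and $\E[\ln(2-Z)]\geq-\sum_{i=1}^d1/(i+a)$. Hence
\begin{align}
 \partial_a\ln Q(a,d)\geq\E[\ln U]+\frac{d-3/2}{1+a}-\sum_{i=2}^d\frac1{i+a}.\label{eq:deriv}
\end{align}
For $d\geq3$ this is positive, because $U\geq1$ and $\frac{1+a}{2+a}+\frac{1+a}{3+a}\leq\frac76$.

For $d=2$, the right-hand side of \eqref{eq:deriv} is
\begin{align*}
 \E[\ln U]-\frac a{2(1+a)(2+a)}\geq\E[\ln U]-\frac1{12}.
\end{align*}
The density of $\ln U$ at $\ln u$ is proportional to $q(u)=(1+a)u^a\int_u^2(2-z)^az^{-1}dz$. Since $u(2-u)\leq1$, we have $q(u)\leq1$ and
\begin{align*}
 \int_1^2q(u)\frac{du}u\geq\frac12\int_1^2(u(2-u))^{a-1}(2-u)^2du\geq\frac16.
\end{align*}
Thus $\ln U$ is nonnegative and has density at most $6$. Its mean is at least $1/12$, as required.

\section{}\label{app:blocks}
We prove \eqref{eq:blocks}. Let the \textit{rank} of an infected node be the largest infected level just after its infection. During phase $j$, put
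\begin{align*}
 Y=\sum_{x\text{ infected}}2^{\mathrm{rank}(x)-j}\geq1.
\end{align*}
An infection that does not end the phase increases $Y$ by $1$. Let $Y_j$ be the value just before the last infection of phase $j$. Phase $0$ starts with $Y=1$, and phase $j+1$ starts with $Y=Y_j/2+1$. The number $n_j$ of infections in phase $j$ is at most $Y_j$.

During phase $j$, every outgoing edge has type at most $j+1$. At least $k_{j+1}$ of them have type $j+1$, and the phase ends exactly when one of those transmits. For $1\leq i\leq j$, a node of rank $q$ has at most $2k_{\min\{q+1,i\}}\leq2^{q+2-i}k_i$ edges of type at most $i$. So at each step, conditionally on the past,
\begin{align}
 \Pr\{\text{type}\leq i\}\leq\frac{2^{j-i+2}k_i}{k_{j+1}}\,Y\Pr\{\text{phase ends}\}.\label{eq:step}
\end{align}

Taking $i=j$ shows that the probability of continuing is at most $Y/32$ times the probability of ending. This also holds for $j=0$, since $k_0=0$. Consider the process that equals $Y^4$ while the phase lasts and $Y_j^4/2$ afterwards. Since $(Y+1)^4-Y^4\leq15Y^3$ and $15/32<1/2$, it is a nonnegative supermartingale. Writing $\|\cdot\|_4$ for the $L^4$ norm, we get $\|Y_{j+1}\|_4\leq2^{1/4}(\|Y_j\|_4/2+1)$. As $Y_0=1$, induction gives
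\begin{align}
 \|n_j\|_4\leq\|Y_j\|_4\leq3.\label{eq:four}
\end{align}

Sum \eqref{eq:step} over the steps of phase $j$ and take expectations. The expected number of transmissions of type at most $i$ in that phase is at most $2^{j-i+2}k_i\E[Y_j]/k_{j+1}$. Since $k_{j+1}\geq128^{j-i}\beta_ik_i$, for $0<i<d$ we obtain
\begin{align}
 \Pr\{i\text{ is not a cut}\}\leq\frac{12}{\beta_i}\sum_{j\geq i}64^{i-j}\leq\frac12\,64^{-\mathrm{ord}(i)}.\label{eq:cut}
\end{align}

Fix $j$. For $l\geq0$, consider the interval with endpoints $2^l\lfloor j/2^l\rfloor$ and $\min\{2^l\lfloor j/2^l\rfloor+2^l,d\}$. By \eqref{eq:cut}, and because $0$ and $d$ are always cuts, its endpoints fail to be both cuts with probability at most $64^{-l}$. If both are cuts, then $M(j)$ is at most the sum of $n_i$ over the at most $2^l$ phases between them. By \eqref{eq:four}, that sum has $L^4$ norm at most $3\cdot2^l$. We split according to the least $l$ for which both endpoints are cuts and use the Cauchy--Schwarz inequality:
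\begin{align*}
 \E[M(j)^2]\leq9+\sum_{l\geq1}9\cdot4^l\cdot8^{-(l-1)}=81.
\end{align*}

\end{document}
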